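# On the case of equality in an asymptotic error estimate for Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to bound the error of the conjugate gradient method is to choose a set $S$, to annihilate the eigenvalues outside $S$, and to minimize the resulting polynomial on $S$. Beckermann and Kuijlaars proved that this never improves their asymptotic estimate, and suggested that in Cantor-like situations no set may attain it. We settle this question under their hypotheses. An optimal set always exists, if it may contain infinitely many isolated points that depend on the matrices. We characterize the eigenvalue distributions for which one set serves all matrices, and show that every distribution with an almost everywhere continuous density is among them. In contrast, we construct almost equidistant eigenvalues for which no regular set is optimal, whatever the ratio $t\in(0,1)$ of iterations to dimension. Finally, for a density of class $C^s$ ($s$ not an integer), unions of $k$ intervals lose $O(k^{-s-1})$ in the exponent. This order is best possible, and for general distributions the loss can decay arbitrarily slowly.

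*AMS subject classification:* 65F10, 31A15, 41A10, 41A25.

*Key words:* Conjugate gradient method, outliers, constrained equilibrium problem, Cantor sets.

## 1 Introduction

Let $A$ be symmetric positive definite, and let $\mathcal P_n$ be the set of polynomials of degree at most $n$ with $p(0)=1$. After $n$ steps of the Conjugate Gradient (CG) method, the relative error in the energy norm is bounded by the maximum of $|p|$ on the spectrum of $A$, for any $p\in\mathcal P_n$. A classical way to choose $p$ is to treat some eigenvalues as outliers, to place zeros there, and to make $p$ small on a set containing the others, see [12].

We study this strategy for a sequence $(A_N)$ of such matrices, of size $N$ and with spectra $\Lambda_N$. We suppose that

$$\sigma_N=\frac1N\sum_{\lambda\in\Lambda_N}\delta_\lambda\to\sigma\ \text{ weakly},\qquad n=n_N,\qquad \frac nN\to t\in(0,\|\sigma\|).\tag{1.1}$$

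For a nonempty compact set $S\subset[0,\infty)$, the strategy yields the bound

$$E_{n,N}(S)=\min\{\|p\|_S:\ p\in\mathcal P_n,\ p=0\text{ on }\Lambda_N\setminus S\},$$

where $\|\cdot\|_S$ is the supnorm on $S$ and $\min\emptyset=+\infty$.

Under three conditions, recalled in Section 2 and assumed throughout, Beckermann and Kuijlaars [3] showed that the relative CG error is at most $\exp(-N\int_0^tg_{S(\tau)}(0)\,d\tau+o(N))$. Here $g_K$ is the Green function of $\mathbb C\setminus K$ with pole at infinity, and the sets $S(\tau)$ are determined by $\sigma$. We therefore define the *loss* of $S$ by

$$\ell(S)=\liminf_{N\to\infty}\frac1N\log E_{n,N}(S)+\int_0^tg_{S(\tau)}(0)\,d\tau,\tag{1.2}$$

and we write $\bar\ell(S)$ for the same expression with $\limsup$. The main theorem of [4] says that $\ell(S)\ge0$ for all $S$.

**Definition 1.1** The set $S$ is *optimal* if $\bar\ell(S)=0$. It is *universal* for $\sigma$ and $t$ if it is optimal for all $(A_N)$ and $(n_N)$ that satisfy (1.1) and the three conditions.

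According to [4, Remark 1.3], the loss can be made arbitrarily small, and $S(t)$ is optimal when $\sigma(\partial S(t))=0$. That remark proposes $S(t)$ as the right choice in general, but it also expresses the belief that there may be no optimal set when $S(t)$ is Cantor-like. Later, Beckermann and Helart [2] obtained a non-asymptotic bound for a class of measures for which $S(t)$ is an interval. To our knowledge, the following has remained open.

**Problem 1.2** Does an optimal set always exist? When is there a universal one? How much is lost if $S$ has to be a union of $k$ intervals?

In Section 3 we show that an optimal set always exists, contrary to the belief just mentioned. It consists of $S(t)$ and countably many isolated eigenvalues. We also give a necessary and sufficient condition for the existence of a universal set, in the nontrivial case where the integral in (1.2) is positive. If $\sigma$ has an almost everywhere continuous density, then $S(t)$ is universal for every $t$.

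Our main example, in Section 4, shows that the belief is correct for regular sets and for universal sets. Its eigenvalues lie in $[1,2]$, and their spacings are equal up to a factor as close to $1$ as we please. Yet for *every* $t\in(0,1)$ the loss is positive for $S(t)$, for every finite union of intervals, and for every set that is regular for the Dirichlet problem.

Section 5 answers the third question. The least loss with $k$ intervals is at most twice the error of best approximation of the potential of $\sigma$ by polynomials of degree $2k-1$, on the convex hull of $S(t)$. If the density is of class $C^s$ near that interval, with $s$ not an integer, this is $O(k^{-s-1})$. We construct examples showing that this order cannot be improved, and that the three conditions alone imply no rate at all. All our lower bounds concern the strategy, not the CG error itself.

## 2 The constrained energy problem

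We write $U^\mu(z)=\int\log\frac1{|z-\lambda|}\,d\mu(\lambda)$. Interiors, boundaries and complements $S^c$ of real sets are taken in $\mathbb R$, and $|B|$ is the Lebesgue measure of $B$. A set is *polar* if it has capacity zero, and "q.e." means outside a polar set. We use the principle of descent, the lower envelope theorem and the principle of domination, see [14, Theorems I.6.8, I.6.9, II.3.2]. The hypotheses of [3, 4] are as follows.

**Condition 1** All spectra $\Lambda_N$ lie in one bounded interval.

**Condition 2** $U^\sigma$ is finite and continuous on $\mathbb C$.

**Condition 3** $U^{\sigma_N}(0)\to U^\sigma(0)$.

We recall some facts from [8, 13] and [4, Section 2]. Every measure below $\sigma$ has a continuous potential. Among the measures $0\le\theta\le\sigma$ of mass $t$, exactly one has minimal logarithmic energy. We denote it by $\theta$ (it is $t\mu_t$ in [4]) and put

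$$\eta=\sigma-\theta,\qquad S(t)=\operatorname{supp}\eta .$$

For a suitable constant $F$, the function $u=F-U^\theta$ satisfies

$$u\ge0\ \text{ on }\mathbb C,\qquad u=0\ \text{ on }S(t).\tag{2.1}$$

These relations characterize $\theta$, and it suffices to check the inequality on $\operatorname{supp}\sigma$. By [4, Lemma 2.2], the integral in (1.2) equals $u(0)$. Let $Z=Z(t)$ be the zero set of $u$. The minimum principle gives

$$S(t)\subset Z\subset\operatorname{supp}\theta.\tag{2.2}$$

In the upper half-plane, $\pi^{-1}\partial u/\partial y$ is the Poisson integral of $\theta$. Hence, if $\theta$ has a density $\theta'$, then

$$\theta'(x)=\lim_{y\to0+}\frac{u(x+iy)}{\pi y}\qquad\text{for almost every }x\in Z.\tag{2.3}$$

Two observations control potentials at the origin. First, along any subsequence,

$$0\le\rho_N\le\sigma_N,\quad\rho_N\to\rho\quad\Longrightarrow\quad U^{\rho_N}(0)\to U^\rho(0).\tag{2.4}$$

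This follows from Condition 3 and the principle of descent, applied to $\rho_N$ and to $\sigma_N-\rho_N$. Second, let $\nu\le\sigma$ be a nonzero measure. Its $M$ *quantiles* are the smallest points $x_j$ with $\nu([0,x_j])=j\|\nu\|/M$, $1\le j\le M$. They are positive and lie in $\operatorname{supp}\nu$. Since the logarithm increases,

$$\frac{\|\nu\|}M\sum_{j=1}^M\log\frac1{x_j}\le U^\nu(0).\tag{2.5}$$

The next three lemmas put the arguments of [3] and of [4, Section 3] in the form that we need.

**Lemma 2.1** *Let $X_N\subset\Lambda_N$ have at most $n$ elements for large $N$, and suppose that every weak limit point of $\rho_N=\sigma_N|_{X_N}$ is at most $\theta$. For each compact $K\subset\mathbb R$ there are $p_N\in\mathcal P_n$ vanishing on $X_N$ such that*

$$\limsup_{N\to\infty}\frac1N\log\|p_N\|_K\le\max_Ku-u(0).$$

*In particular, if $\eta$ is carried by $\operatorname{int}S$, then $\bar\ell(S)\le\max_Su$.*

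**Proof.** It suffices to treat subsequences along which $\rho_N$ has a limit $\rho$. Put $\nu=\theta-\rho$. As zeros of $p_N$ we take the points of $X_N$ and, if $\nu\neq0$, the $n-\#X_N$ quantiles of $\nu$. Let $\mu_N$ be the zero counting measure divided by $N$. Then $\mu_N\to\theta$ and

$$\frac1N\log|p_N|=U^{\mu_N}(0)-U^{\mu_N}.\tag{2.6}$$

By (2.4) and (2.5), $\limsup U^{\mu_N}(0)\le U^\theta(0)$. By the principle of descent, $\liminf\min_KU^{\mu_N}\ge\min_KU^\theta$. This proves the first assertion.

For the second, take $X_N=\Lambda_N\setminus S$. Every limit point of $\rho_N$ is at most the restriction of $\sigma$ to $(\operatorname{int}S)^c$, where $\sigma=\theta$. This restriction has mass less than $t$, because $\operatorname{int}S$ meets $\operatorname{supp}\theta$ by (2.2). So $\#X_N\le n$ for large $N$, and the first assertion applies. □

**Lemma 2.2** *Let $0\notin S$ and $\ell=\ell(S)<\infty$. There are a weak limit point $\rho$ of $\sigma_N|_{S^c}$ and a measure $\mu\ge\rho$ of mass $t$, supported in $\operatorname{conv}S\cup\operatorname{supp}\sigma$, such that*

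$$\mu\ge\sigma|_{S^c},\qquad U^\mu(0)<\infty,\qquad U^\mu(0)-U^\mu\le\ell-u(0)\ \text{ q.e. on }S.\tag{2.7}$$

**Proof.** Take extremal polynomials $p_N$ along a subsequence that realizes the lower limit in (1.2). Each free factor has the form $1-cx$, where $c=0$ is allowed. Projecting $c$ onto the interval $\{1/x:x\in\operatorname{conv}S\}$ does not increase $|1-cx|$ on $S$. So we may assume that $p_N$ has degree $n$ and that its free zeros lie in $\operatorname{conv}S$.

Along a further subsequence, $\sigma_N|_{S^c}\to\rho$ and the normalized zero counting measures $\mu_N$ tend to some $\mu\ge\rho$. Since $S^c$ is open, $\rho\ge\sigma|_{S^c}$. By (2.4), and since $0\notin\operatorname{conv}S$, we have $U^{\mu_N}(0)\to U^\mu(0)<\infty$. Now apply the lower envelope theorem to (2.6). □

**Lemma 2.3** *Let a compact set $S\subset(0,\infty)$, a real number $\ell$ and a compactly supported measure $\mu$ of mass $t$ satisfy (2.7). Then*

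$$h=U^{\mu-\theta}-U^{\mu-\theta}(0)+\ell$$

*satisfies $h\ge u$ q.e. on $S$ and $h\ge0$ on $\mathbb C$. In particular $\ell=h(0)\ge0$. If $\ell=0$, then $\mu=\theta$ and $S\setminus Z$ is polar.*

**Proof.** The first inequality restates (2.7). The measures $\theta|_S$ and $\mu-\theta|_{S^c}$ are positive and have equal mass, and the first has finite energy. If $\theta(S)>0$, the principle of domination extends $h\ge0$ to $\mathbb C$. If $\theta(S)=0$, then $\mu=\theta$ and $h$ is constant. This constant is nonnegative, since $\sigma(S)\ge\|\sigma\|-t>0$ shows that $S$ is not polar.

Let $\ell=0$. The function $h$ is superharmonic in the domain $\mathbb C\setminus S$ and attains its minimum at $0$, so it vanishes in that domain. Hence $\mu=\theta$ and $h\equiv0$. It follows that $u=0$ q.e. on $S$. □

## 3 The case of equality

We begin with the existence of an optimal set.

**Theorem 3.1** *Assume (1.1) and Conditions 1–3. There is an optimal compact set $S\supset S(t)$ such that $\#(\Lambda_N\setminus S)\le n$ for every $N$. The set $S\setminus S(t)$ consists of at most countably many eigenvalues, each isolated in $S$.*

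**Proof.** The set $K_i=\{x\in\mathbb R:\operatorname{dist}(x,S(t))\le1/i\}$ is a finite union of intervals, and $\sigma$ has no atoms. Together with (2.2), this gives

$$\lim_{N\to\infty}\sigma_N(K_i^c)=\sigma(K_i^c)=\theta(K_i^c)<t.$$

So there are $N_1<N_2<\cdots$ such that, for $N\ge N_i$,

$$\#(\Lambda_N\setminus K_i)\le n-i,\qquad\sigma_N(K_i^c)\le\sigma(S(t)^c)+\frac1i.\tag{3.1}$$

Put $X_N=\Lambda_N\setminus K_i$ for $N_i\le N<N_{i+1}$, put $X_N=\emptyset$ for $N<N_1$, and let

$$S=S(t)\cup\bigcup_N(\Lambda_N\setminus X_N).$$

Each set $S\setminus K_i$ is finite. Therefore $S$ is compact and the added points are isolated. Moreover $\Lambda_N\setminus S\subset X_N$.

Any weak limit point of $\sigma_N|_{X_N}$ agrees with $\sigma$ on $S(t)^c$, and by (3.1) its mass is at most $\sigma(S(t)^c)$. It is therefore equal to $\sigma|_{S(t)^c}$, which is at most $\theta$.

Fix $i$, and let $q$ be a polynomial with $q(0)=1$ that vanishes on $S\setminus K_i$. By (3.1) we may apply Lemma 2.1 with $K=K_i$ and with $n-\deg q$ in place of $n$. The products $qp_N\in\mathcal P_n$ vanish on $\Lambda_N\setminus S$, and $\|qp_N\|_S\le\|q\|_{K_i}\|p_N\|_{K_i}$. Hence $\bar\ell(S)\le\max_{K_i}u$. This tends to $0$ as $i\to\infty$, by (2.1) and the continuity of $u$. □

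This set depends on the individual eigenvalues of all the matrices. The next theorem tells when that can be avoided. We leave aside the case $u(0)=0$, in which the estimate of [3] is trivial.

**Theorem 3.2** *Let $\sigma$ be as above, and let $u(0)>0$. A universal set exists if and only if $\eta(\partial Z)=0$, and then $Z$ is universal. The set $S(t)$ is universal if and only if $\eta(\partial S(t))=0$.*

**Proof.** Both conditions are sufficient by Lemma 2.1.

Conversely, let $S$ be universal. Then $0\notin S$, since otherwise $\ell(S)\ge u(0)$. Let $\sigma^1$ and $\sigma^2$ be the restrictions of $\sigma$ to $\overline{S^c}$ and to $\operatorname{int}S$. For large $N$ take the $\lfloor N\|\sigma^i\|\rfloor$ quantiles of each $\sigma^i$. Multiply them by factors within $1/N$ of $1$, so that all points become distinct and those coming from $\sigma^1$ lie in $S^c$. Let $A_N$ be a diagonal matrix with this spectrum, repeating an eigenvalue if necessary. Then (1.1) and Condition 1 hold. Condition 3 follows from (2.5) and the principle of descent.

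For this sequence, every limit point $\rho$ of $\sigma_N|_{S^c}$ satisfies $\rho\ge\sigma^1$. Since $\ell(S)=0$, Lemmas 2.2 and 2.3 give $\theta\ge\sigma^1$. Thus $\eta$ is carried by $\operatorname{int}S$, which proves the assertion on $S(t)$. Furthermore, the open set $(\operatorname{int}S)\setminus Z$ is polar, hence empty. So $\eta$ is carried by $\operatorname{int}Z$. □

The criterion involves $\eta$, whereas the sufficient condition of [4] involves $\sigma$. The latter can fail for smooth densities (Remark 5.3). The former cannot.

**Theorem 3.3** *Let $\sigma$ be as above, with a density $\sigma'$ that is lower semicontinuous at almost every point. Then $\eta(\partial S(t))=0$ for every $t\in(0,\|\sigma\|)$. Consequently $S(t)$ is universal, and it is the closure of its interior.*

The proof compares $u$ with a quadratic harmonic polynomial. This device comes from the thin obstacle problem [5]; see [6] for the relation of that problem to equilibrium measures.

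**Proof.** In the upper half-plane, $u_x-iu_y=\int(z-\lambda)^{-1}d\theta(\lambda)$. By Fatou's theorem, this function has a finite nontangential limit $\alpha-i\pi\theta'(x_0)$, with $\alpha$ real, at almost every $x_0$. For $\eta$-almost every $x_0$ we have in addition that $u(x_0)=0$, that $\theta'(x_0)<\sigma'(x_0)$, and that $\sigma'$ is lower semicontinuous at $x_0$. We show that each such point is interior to $S(t)$.

Integration along rays gives

$$u(x_0+x+iy)=\alpha x+\pi\theta'(x_0)y+o(y)$$

in every cone $|x|\le My$. Since $u\ge0$ and $M$ is arbitrary, $\alpha=0$. Now $u$ is even in $y$ and increases with $|y|$. So for $|y|<|x|/M$ it is bounded by its value at $x_0+x+i|x|/M$. Letting $M$ be large, we obtain

$$u(z)\le\pi\theta'(x_0)|\operatorname{Im}z|+o(|z-x_0|),\qquad z\to x_0.\tag{3.2}$$

Choose $\beta$ with $\theta'(x_0)<\beta<\sigma'(x_0)$. Put $\gamma=\pi(\beta-\theta'(x_0))$ and $w=u-\pi\beta|\operatorname{Im}z|$. By (3.2) there is $r>0$ such that $\sigma'>\beta$ on $(x_0-2r,x_0+2r)$ and

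$$w(z)\le\gamma r/2-\gamma|\operatorname{Im}z|\qquad\text{for }|z-x_0|\le2r.\tag{3.3}$$

The Laplacian of $w$ is the measure $2\pi(\theta-\beta\,dx)$ on the real line, and $\theta=\sigma$ off $S(t)$. Hence $w$ is subharmonic in $\{|z-x_0|<2r\}\setminus S(t)$.

Let $x_1\in(x_0-r,x_0+r)$ and $H(z)=\frac\gamma{2r}\operatorname{Re}(z-x_1)^2$. On the circle $|z-x_1|=r$ we have $H=\gamma r/2-\gamma(\operatorname{Im}z)^2/r\ge w$, by (3.3). On $S(t)$ we have $H\ge0=w$. The maximum principle gives $w\le H$ in the disk, and in particular $u(x_1+iy)\le\pi\beta y$ for $0\le y<r$.

Thus $x_1\in Z$, and by (2.3) we have $\theta'\le\beta<\sigma'$ almost everywhere on $(x_0-r,x_0+r)$. This interval therefore lies in $S(t)$. So $\eta$ is carried by $\operatorname{int}S(t)$. The remaining assertions follow from Lemma 2.1 and from $S(t)=\operatorname{supp}\eta$. □

## 4 The main example

We now show that an arbitrarily small bounded perturbation of a constant density can destroy the conclusion of Theorem 3.3, for all $t$ at once.

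**Theorem 4.1** *Let $0<\delta\le1$. There is an increasing bijection $Q:[0,1]\to[1,2]$, with all difference quotients between $(1+\delta)^{-1}$ and $1+\delta$, such that the matrices*

$$A_N=\operatorname{diag}\Big(Q\Big(\frac j{N+1}\Big)\Big)_{j=1}^N$$

*satisfy Conditions 1–3 and have the following properties.*

*(a) For every $t\in(0,1)$ we have $\eta(\partial Z)>0$, so there is no universal set.*

*(b) For every $t\in(0,1)$, if $\ell(S)=0$, then $S\setminus Z$ is an infinite polar set. In particular, the loss is positive for $S(t)$, for $Z$, for every finite union of intervals, and for every compact set that is regular for the Dirichlet problem.*

*(c) For all $t$ close enough to $1$, $S(t)$ is a Cantor set that contains no eigenvalue of any $A_N$.*

The idea is to lower the density slightly on a small dense open set that contains all the eigenvalues. We start from Rakhmanov's example [13]. For Lebesgue measure on $[1,2]$, the minimizer of mass $t$ has the density

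$$f_t(x)=\frac2\pi\arcsin\min\Big\{1,\frac t{2\sqrt{(x-1)(2-x)}}\Big\}.$$

Fix $\epsilon\in(0,1)$ and put

$$B_t=\{x\in(1,2):f_t(x)>1-\epsilon\},\qquad m(t)=\int_{B_t}(1-f_t)\,dx,\qquad t_1=\cos\frac{\pi\epsilon}2 .$$

The set $B_t$ is open, and it equals $(1,2)$ for $t>t_1$. On $(0,1)$ we have $0<m(t)\le1-t$, and $m$ is lower semicontinuous by Fatou's lemma.

For $t<1-\epsilon$, the set $S(t)$ belonging to the constraint $(1-\epsilon)\,dx$ is

$$C_t=\Big\{x\in[1,2]:2\sqrt{(x-1)(2-x)}\ge\frac t{1-\epsilon}\Big\}.$$

We put $C_t=\emptyset$ for $t\ge1-\epsilon$. The sets $C_t$ exhaust $(1,2)$ as $t\to0$. Since $\frac2\pi\arcsin(1-\epsilon)\le1-\epsilon$, we have $B_t\cap C_t=\emptyset$.

**Lemma 4.2** *Let $V\subset(1,2)$ be open, and suppose that*

$$2\epsilon\,|V\setminus C_t|<m(t)\qquad\text{for }0<t\le t_1.\tag{4.1}$$

*Let $\sigma$ have the density $1-\epsilon\mathbf 1_V$ on $[1,2]$. Then, for every $t\in(0,\|\sigma\|)$,*

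$$V\cap B_t\cap Z=\emptyset\qquad\text{and}\qquad\eta(B_t)>0.\tag{4.2}$$

**Proof.** We first note that $u$ decreases when the constraint increases. Let $\sigma^1\le\sigma^2$ be two constraints, with minimizers $\theta^1,\theta^2$ of mass $t$ and associated functions $u^1,u^2$. Off $\operatorname{supp}(\sigma^2-\theta^2)$ we have $\theta^2=\sigma^2\ge\theta^1$, so $u^2-u^1$ is subharmonic there, infinity included. On that support $u^2-u^1\le0$. Hence $u^2\le u^1$ everywhere.

Comparison with $(1-\epsilon)\,dx$ now gives $C_t\subset Z$. Comparison with $dx$, whose function we call $u^0$, gives $0\le u^0\le u$. As $f_t$ is continuous, it follows that

$$\liminf_{y\to0+}\frac{u(x+iy)}{\pi y}\ge\lim_{y\to0+}\frac{u^0(x+iy)}{\pi y}=f_t(x)\qquad\text{for all }x\in Z\cap(1,2).\tag{4.3}$$

If $x\in V\cap Z$, then $\theta'\le1-\epsilon$ near $x$, so the left-hand side of (4.3) is at most $1-\epsilon$. Thus $x\notin B_t$, which is the first part of (4.2).

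By (2.3) and (4.3), $\theta'\ge f_t$ almost everywhere on $Z$. On $[1,2]\setminus Z$ we have $\theta'=1-\epsilon\mathbf 1_V\ge f_t-\epsilon\mathbf 1_V$. Therefore $(f_t-\theta')_+\le\epsilon\mathbf 1_{V\setminus C_t}$ almost everywhere. Both $f_t$ and $\theta'$ have integral $t$, and so

$$\int(\theta'-f_t)_+\,dx\le\epsilon\,|V\setminus C_t|.$$

Using $B_t\cap C_t=\emptyset$, we obtain

$$\eta(B_t)=m(t)-\epsilon|V\cap B_t|-\int_{B_t}(\theta'-f_t)\,dx\ge m(t)-2\epsilon|V\setminus C_t|.$$

For $t\le t_1$ this is positive by (4.1). For $t>t_1$ we simply have $\eta(B_t)=\|\sigma\|-t>0$. □

**Proof of Theorem 4.1.** Take $\epsilon=\delta/(1+\delta)$. Let $q_1,q_2,\dots$ be the rationals in $(0,1)$, and put $d_j=\min\{q_j,1-q_j\}$. Choose $\tau_j\in(0,t_1)$ such that $[1+d_j/4,\,2-d_j/4]\subset C_t$ for $t\le\tau_j$. Let $W_j$ be an open interval with centre $q_j$ and

$$|W_j|\le\min\Big\{d_j,\ 2^{-j-2}\min_{[\tau_j,t_1]}m\Big\}.$$

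Define

$$W=\bigcup_jW_j,\qquad c=1+\delta|W|,\qquad Q(y)=1+\frac{y+\delta|W\cap(0,y)|}c,\qquad V=Q(W).$$

The difference quotients of $Q$ are as stated. The set $V$ is open and dense in $(1,2)$, and it contains every $\Lambda_N$. The limit $\sigma$ is the image of Lebesgue measure under $Q$, and it has the density $c(1-\epsilon\mathbf 1_V)$. Conditions 1–3 are then clear.

We have $|Q(W_j)|\le2|W_j|$ and $Q(W_j)\subset[1+d_j/4,\,2-d_j/4]$. Hence, for $t\le t_1$,

$$|V\setminus C_t|\le\sum_{j:\ \tau_j<t}2|W_j|\le\frac{m(t)}2,$$

which gives (4.1). Dividing $\sigma$ and $t$ by $c$ divides $\eta$ by $c$ and leaves $S(t)$ and $Z$ unchanged. So Lemma 4.2 shows that, for each $t\in(0,1)$, the open set $B=B_{t/c}$ satisfies $V\cap B\cap Z=\emptyset$ and $\eta(B)>0$. Note also that $u(0)>0$ by (2.2).

(a) Since $V$ is dense, $B$ does not meet $\operatorname{int}Z$. Hence $\eta(\partial Z)\ge\eta(B)>0$, and Theorem 3.2 applies.

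(b) Let $\ell(S)=0$, so that $0\notin S$. By Lemmas 2.2 and 2.3, $S\setminus Z$ is polar, and some limit point $\rho$ of $\sigma_N|_{S^c}$ satisfies $\rho\le\theta$. No eigenvalue in $B$ belongs to $Z$. If $S\setminus Z$ were finite, then all but a bounded number of the eigenvalues of $A_N$ in $B$ would lie outside $S$. We would get $\theta\ge\rho\ge\sigma|_B$, contrary to $\eta(B)>0$.

For the last sentence of (b), observe that $S\setminus Z$ is relatively open in $S$. Neither a finite union of intervals nor a regular set has an infinite, relatively open, polar subset.

(c) We have $t_1\ge1-\epsilon$, so (4.1) at $t_1$ gives $\epsilon|V|<1-t_1$. Thus $1/c=1-\epsilon|V|>t_1$. For $ct_1<t<1$ we have $B=(1,2)$, and so $S(t)\cap V=\emptyset$. Therefore $S(t)$ is nowhere dense and contains no eigenvalue. It has no isolated points, because $\eta$ has no atoms. □

## 5 Finite unions of intervals

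Let $L_k$ and $\bar L_k$ be the infima of $\ell(S)$ and $\bar\ell(S)$ over all unions $S$ of at most $k$ compact intervals. For a polynomial external field, the support of the equilibrium measure is known to have finitely many components, see [7]. The proof of the next theorem uses a stable version of this fact, in which only the gaps where $u$ is large are counted.

**Theorem 5.1** *Assume (1.1) and Conditions 1–3, and let $\Delta=\operatorname{conv}S(t)$. For every $k\ge1$,*

$$0\le L_k\le\bar L_k\le2\min_{\deg P\le2k-1}\|U^\sigma-P\|_\Delta.\tag{5.1}$$

*If $\sigma$ has a density of class $C^s$ in a neighbourhood of $\Delta$, where $s>0$ is not an integer, then $\bar L_k=O(k^{-s-1})$.*

**Proof.** Let $P$ be a real polynomial of degree $d\le2k-1$, and put $\epsilon=\|U^\sigma-P\|_\Delta$. Call a component of $\Delta\setminus S(t)$ a *deep gap* if $u>2\epsilon$ somewhere in it. We claim that there are at most $d/2$ deep gaps.

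The function $w=F+U^\eta-\operatorname{Re}P$ is continuous and superharmonic in $\mathbb C$, harmonic off $S(t)$, and symmetric about $\mathbb R$. On $\Delta$ we have $|w-u|\le\epsilon$. So the open set $\Omega=\{w>\epsilon\}$ misses $S(t)$ and meets every deep gap. By the maximum principle, all components of $\Omega$ are unbounded.

No component contains real points on both sides of a point $x^*\in S(t)$. Otherwise we could join two such points by a path in $\Omega$, and by symmetry we could take it in the closed upper half-plane. With its mirror image it would form a closed curve in $\Omega$ that winds around $x^*$. The minimum principle would then give $w(x^*)>\epsilon$, which is false.

Hence distinct deep gaps meet distinct components. Each of these components is symmetric, and it contains no real point outside $\Delta$. For large $r$, the set $\Omega$ meets the circle $|z|=r$ in exactly $d$ arcs. Indeed, for $d\ge1$ the function $r^{-d}(w(re^{i\varphi})-\epsilon)$ tends in $C^1$ to a nonzero multiple of $\cos d\varphi$, while for $d=0$ we have $w\to-\infty$. A component that meets a deep gap contains at least two of these arcs, one in each open half-plane. This proves the claim.

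Removing the deep gaps from $\Delta$ leaves a union $S\supset S(t)$ of at most $k$ intervals, on which $u\le2\epsilon$. Since $\eta$ has no atoms, it is carried by $\operatorname{int}S$. Now Lemma 2.1 gives (5.1).

If the density is of class $C^s$, then $U^\sigma$ is of class $C^{s+1}$ near $\Delta$, by Privalov's theorem on conjugate functions. The last assertion follows from Jackson's theorem. For both theorems see [15]. □

We finish with the matching lower bounds. Put $I=[1,2]$.

**Theorem 5.2** *Let $t\in(0,1)$, and let $(\varepsilon_k)$ be a positive sequence decreasing to $0$.*

*(a) Let $s>0$ not be an integer. There is a probability measure $\sigma$ on $I$ satisfying Condition 2, with $S(t)\subset(1,2)$ and with a positive density that is locally of class $C^s$ in $(1,2)$, such that $L_k\ge\varepsilon_kk^{-s-1}$ for infinitely many $k$.*

*(b) There is a probability measure $\sigma$ on $I$ satisfying Condition 2 such that $L_k\ge\varepsilon_k$ for all $k$.*

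*Both bounds hold for every sequence $(A_N)$ with spectra in $I$ that satisfies (1.1).*

In (a) we prescribe the solution and then compute the constraint. For related examples of smooth obstacles with irregular contact sets, see [9, Proposition 1.9]. In (b) we use iterated polynomial preimages, following Goncharov [10]. Such sets give large Widom factors [11] and related results on slow approximation [1, Corollary 7.3]. In our problem $S$ need not contain $S(t)$, so we must also exclude sets that treat part of $S(t)$ as outliers.

**Proof.** Replacing $S$ by $S\cap I$ does not increase the loss, so we only consider $S\subset I$. We write $\omega_K$ for the equilibrium measure of $K$.

(a) Choose $k_1<k_2<\cdots$ with $\varepsilon_{k_i}\le2^{-i(s+3)}$. For each $i\geq1$ take $3k_i$ open intervals of half-length $2^{-i}/(24k_i)$, which we call *cells*. The total length of all cells is $1/4$, so we can place them disjointly in $[5/4,3/2]$. Let $x_J$ and $r_J$ be the centre and half-length of the cell $J$.

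Fix a nonzero $C^\infty$ function $\chi\ge0$ with support in $(0,1/2)$, and define

$$\phi(x)=\sum_Jr_J^{s+1}\chi\Big(\frac{x-x_J}{r_J}\Big),\qquad d\eta=c_0\sum_Jr_J^s\,\chi\Big(\frac{x_J-x}{r_J}\Big)dx,\tag{5.2}$$

where $c_0$ is chosen so that $\|\eta\|=1-t$. In each sum the terms have disjoint supports. They are uniformly bounded in $C^{s+1}$ and in $C^s$, respectively. So $\phi\in C^{s+1}$, and $\eta$ has a $C^s$ density. Moreover $\phi=0$ on $\operatorname{supp}\eta$.

Write $x=(3+\cos\vartheta)/2$ and $\phi=\sum_{j\ge0}a_j\cos j\vartheta$, and put $\psi=\sum_{j\ge1}ja_j\cos j\vartheta$. By Privalov's theorem, $\psi$ is of class $C^s$ in $\vartheta$. For $j\ge1$, the potential of $\cos j\vartheta\,d\omega_I$ equals $j^{-1}\cos j\vartheta$ on $I$. Hence the potential of $\psi\,d\omega_I$ equals $\phi-a_0$ on $I$.

Choose $\kappa>0$ with $\kappa\|\psi\|_I<t$, and set

$$d\theta=(t-\kappa\psi)\,d\omega_I,\qquad\sigma=\theta+\eta.$$

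Then $\sigma$ is a probability measure with the required density. It satisfies Condition 2, being at most a multiple of $\omega_I$. By the characterization (2.1), $\theta$ is the minimizer of mass $t$. We have $u=\kappa\phi$ on $I$ and $S(t)\subset[5/4,3/2]$.

Let $S\subset I$ be a union of at most $k_i$ intervals with finite loss. Take $\mu$ and $h$ from Lemmas 2.2 and 2.3. The balayage $\hat\delta_0$ of $\delta_0$ onto $I$ has the density

$$\frac{\sqrt2}{\pi x\sqrt{(x-1)(2-x)}}\ge\frac{\sqrt2}\pi,$$

and on $I$ its potential differs from that of $\delta_0$ by a constant. The signed measure $\mu-\theta$ is supported in $I$ and has total mass zero. So Fubini's theorem and $h\ge0$ give

$$\ell(S)=h(0)=\int h\,d\hat\delta_0\ge\frac{\sqrt2}\pi\sum_J\int_Jh\,dx.\tag{5.3}$$

Consider a cell $J$ that contains no endpoint of $S$. If $J\subset S$, then $h\ge u$ q.e. on $J$, so that

$$\int_Jh\,dx\ge\kappa\,r_J^{s+2}\int\chi\,dx.$$

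Otherwise $J\cap S=\emptyset$, and $\mu-\theta\ge\eta$ on $J$. In the disk with diameter $J$, the function $h$ is then nonnegative and superharmonic, and it dominates the Green potential of $\eta|_J$. The Green function of that disk is at least $\log(5/4)$ when both arguments lie in the middle half of $J$. Integrating over this middle half, we find

$$\int_Jh\,dx\ge r_J\log(5/4)\,\eta(J)=c_0\log(5/4)\,r_J^{s+2}\int\chi\,dx.$$

Of the $3k_i$ cells in the $i$th group, at least $k_i$ contain no endpoint of $S$. By (5.3) there is $c_1>0$, independent of $i$, such that

$$L_{k_i}\ge c_12^{-i(s+2)}k_i^{-s-1}\ge c_12^i\,\varepsilon_{k_i}k_i^{-s-1}.$$

This proves (a).

(b) We first show that $k$ intervals cannot exploit the fine structure of $\sigma$.

*Claim.* Let $K\subset I$ be a finite union of nondegenerate intervals, let $k\ge1$, and let $\delta>0$. There is $\zeta=\zeta(K,k,\delta)>0$ with the following property. If a probability measure $\sigma$ on $I$ satisfies Condition 2, and its distribution function is uniformly within $\zeta$ of that of $\omega_K$, then

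$$L_k\ge u(0)-tg_K(0)-\delta\tag{5.4}$$

for every corresponding sequence of matrices with spectra in $I$.

Suppose not. By Lemma 2.2 there are then measures $\sigma^i\to\omega_K$, unions $S_i\subset I$ of at most $k$ intervals, and measures $\mu^i$ of mass $t$ on $I$, such that

$$\mu^i\ge\sigma^i|_{S_i^c},\qquad U^{\mu^i}(0)-U^{\mu^i}\le-\delta-tg_K(0)\ \text{ q.e. on }S_i.$$

Pass to a subsequence along which $\mu^i\to\mu$ and the endpoints of the intervals converge. Let $S$ be the union of the limiting intervals. A compact subset of $S^c$ misses $S_i$ for large $i$, so $\mu\ge\omega_K|_{S^c}$. With finitely many exceptions, each point of $S$ lies in $S_i$ for large $i$. The lower envelope theorem therefore gives $U^\mu(0)-U^\mu\le-\delta-tg_K(0)$ q.e. on $S$.

For the constraint $\omega_K$ we have $\theta=t\omega_K$ and $u=tg_K$. So (2.7) holds for this constraint with $\ell=-\delta$. This contradicts Lemma 2.3, and the claim is proved.

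Now put $\gamma_k=2(\varepsilon_k-\varepsilon_{k+1})/t$, and let $T_M$ be the Chebyshev polynomial of degree $M$. Starting from $P_1(x)=2x-3$ and $D_1=1$, define

$$K_k=P_k^{-1}([-1,1]),\qquad R_k=T_{M_k}\circ P_k,\qquad D_{k+1}=M_kD_k,\qquad P_{k+1}=e^{\gamma_kD_{k+1}}R_k,$$

where $M_k$ is taken so large that

$$1/D_{k+1}<\min\{\zeta(K_k,k,\varepsilon_k/2),\ 2^{-k-1}\varepsilon_k\}.\tag{5.5}$$

Preimages are taken in $\mathbb C$. We have $K_{k+1}\subset R_k^{-1}([-1,1])=K_k\subset I$.

The set $K_k$ consists of $D_{k+1}$ intervals with disjoint interiors, each mapped bijectively onto $[-1,1]$ by $R_k$. For $i\ge k$, the set $K_i$ is the preimage under $R_k$ of a compact subset of $[-1,1]$. Therefore $\omega_{K_i}$ gives mass $1/D_{k+1}$ to each of these intervals. It follows that $\omega_{K_i}$ converges to a probability measure $\sigma$ on $\bigcap K_i$, whose distribution function is within $1/D_{k+1}$ of that of $\omega_{K_k}$.

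Let $G=g_{[-1,1]}$ and $g_k=g_{K_k}$. Then $g_k=G(R_k)/D_{k+1}$ and $g_{k+1}=G(P_{k+1})/D_{k+1}$. From $\log^+|z|\le G(z)\le\log^+|z|+1$ and $|R_k(0)|>1$ we get

$$0\le g_{k+1}-g_k\le\gamma_k+\frac1{D_{k+1}},\qquad g_{k+1}(0)-g_k(0)\ge\gamma_k-\frac1{D_{k+1}}.\tag{5.6}$$

So $g_k$ converges uniformly to a continuous subharmonic function $g\ge0$ that vanishes on $\bigcap K_i$. We have $g=\text{const}-U^\sigma$ off the real line, hence everywhere, since both sides are subharmonic. Thus Condition 2 holds, and (2.1) shows that $\theta=t\sigma$ and $u=tg$. Finally, (5.4)–(5.6) give

$$L_k\ge t\big(g(0)-g_k(0)\big)-\frac{\varepsilon_k}2\ge2\varepsilon_k-\frac{\varepsilon_k}2-\frac{\varepsilon_k}2=\varepsilon_k.\qquad□$$

**Remark 5.3** In (5.2) one may take as cells the bounded gaps of a Cantor set of positive length in $[5/4,3/2]$. That Cantor set then lies in $\partial S(t)$. So $\sigma(\partial S(t))>0$, although the density is positive and locally of class $C^s$ in $(1,2)$. The sufficient condition of [4] fails for this measure, but $S(t)$ is universal by Theorem 3.3.

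## References

[1] T. Bayraktar, The Parreau–Widom constant and critical escape in polynomial dynamics, arXiv:2612.01919.

[2] B. Beckermann and T. Helart, On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients, arXiv:1707.07871.

[3] B. Beckermann and A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, SIAM J. Numer. Anal. 39 (2001), 300–329.

[4] B. Beckermann and A.B.J. Kuijlaars, On the sharpness of an asymptotic error estimate for conjugate gradients, BIT 41 (2001), 856–867.

[5] L.A. Caffarelli, Further regularity for the Signorini problem, Comm. Partial Differential Equations 4 (1979), 1067–1075.

[6] G. Colombo and A. Figalli, Generic regularity of equilibrium measures for the logarithmic potential with external fields, arXiv:2412.15825.

[7] P. Deift, T. Kriecherbauer, and K.T-R. McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, J. Approx. Theory 95 (1998), 388–475.

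[8] P.D. Dragnev and E.B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72 (1997), 223–259.

[9] X. Fernández-Real and X. Ros-Oton, Free boundary regularity for almost every solution to the Signorini problem, arXiv:1912.02438.

[10] A. Goncharov, Weakly equilibrium Cantor-type sets, Potential Anal. 40 (2014), 143–161.

[11] A. Goncharov and B. Hatinoğlu, Widom factors, Potential Anal. 42 (2015), 671–680.

[12] A. Greenbaum, Iterative methods for solving linear systems, SIAM, Philadelphia, 1997.

[13] E.A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996), 1213–1228.

[14] E.B. Saff and V. Totik, Logarithmic potentials with external fields, Springer-Verlag, Berlin, 1997.

[15] A. Zygmund, Trigonometric series, Second edition, Cambridge University Press, 1959.
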